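# CLIQUE FACETS AND BIPARTITE SUBGRAPHS OF PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

We study how closely the clique inequalities describe the polytope of $k$-colorable induced subgraphs of a perfect graph, $k\ge 2$. For $k=2$, rounding their linear program gives an $11/7$-approximation for minimum weight odd cycle transversal in perfect graphs, where the previous factor was 2. Assuming the Unique Games Conjecture, every factor below $3/2$ is NP-hard. For general $k$ we obtain the factor $\frac{k+1}{2}+\frac1{2(k+1)}$ for the deletion problem and, under the same assumption, hardness below $k/2$ for $k\ge3$. For the maximum weight $k$-colorable induced subgraph of a perfect graph we obtain the ratio $0.65$ for every $k$, which passes the greedy limit $1-1/e$. For $k=2$ we obtain $40/51$ and show that no ratio above $4/5$ is possible relative to the clique inequalities.

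## 1. Introduction

Let $G=(V,E)$ be a perfect graph on $n$ vertices and let $k\ge 2$ be an integer. Write $\mathcal I_k$ for the family of sets $U\subseteq V$ that induce a $k$-colorable subgraph. By perfection, these are the sets containing no clique of size $k+1$. Thus $(V,\mathcal I_k)$ is a $(k+1)$-regular independence system in the sense of Nemhauser and Trotter [11]. We associate with it the polytopes[^1]

$$\mathcal B_k=\text{convex hull}\{x^U: U\in\mathcal I_k\},$$

$$\mathcal L_k=\{x\in[0,1]^V: x(K)\le k\text{ for every clique }K\}.$$

By [11, Corollary 4.4], each maximal clique with more than $k$ vertices gives a facet of $\mathcal B_k$. The case $k=2$ is the closing example of that paper. For $k=1$ the clique inequalities and nonnegativity give a complete description. We ask how much of this survives for $k\ge2$.

Given rational weights $w\ge0$, consider the *deletion problem* and the *colorable subgraph problem*,

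$$\text{(DP)}\qquad \min\ w(1-x),\quad x\in\mathcal B_k,$$

$$\text{(CP)}\qquad \max\ wx,\quad x\in\mathcal B_k .$$

Replacing $\mathcal B_k$ by $\mathcal L_k$ gives the relaxations (DLP) and (CLP). For $k=2$, (DP) is the odd cycle transversal problem, which is NP-hard in perfect graphs [1].

The best earlier results known to us are the following. Fiorini, Krithika, Narayanaswamy and Raman [4] gave $\frac{k+2}{2}$-approximation algorithms for (DP) and proved it APX-hard. For (CP), the greedy algorithm has ratio $1-(1-1/k)^k$ by the analysis in [12]. This is $3/4$ for $k=2$ and tends to $1-1/e=0.632\ldots$ as $k$ grows.

In Section 2 we give a rounding procedure for $\mathcal L_k$ and obtain the factor $\frac{k+1}2+\frac1{2(k+1)}$ for (DP). In Section 3 we reduce the factor to $11/7$ for $k=2$. Section 4 gives the ratio $13/20$ for (CP), and $40/51$ when $k=2$. Section 5 shows that, under the Unique Games Conjecture, (DP) is NP-hard to approximate within any factor below $\max\{k/2,\,2-1/k\}$. These bounds are close but do not meet, and we do not determine the exact approximation thresholds.

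A *packing* is a stable set, and $\mathcal B_G$ is the convex hull of the incidence vectors of packings. We use three standard facts about perfect graphs.

(i) $\mathcal B_G=\{g\ge0: g(K)\le1\text{ for every clique }K\}$ [3, 5, 9].

(ii) In polynomial time one can optimize and separate over $\mathcal B_G$, write a rational point of $\mathcal B_G$ as a convex combination of at most $n+1$ packings, and color $G$ optimally [6]. Since $\mathcal L_k=k\mathcal B_G\cap[0,1]^V$, both relaxations are solvable in polynomial time.

(iii) Bipartite graphs are perfect. Perfection is preserved by complementation [9], by complete joins, and by adding a vertex whose neighborhood is a clique.

## 2. Rounding points of $\mathcal L_k$

Throughout Sections 2 and 3, fix $x\in\mathcal L_k$ and put $y=1-x$. The clique inequalities become

$$y(K)\ge |K|-k. \tag{1}$$

If $G$ were $(k+1)$-colorable, we could apply Lovász's rounding for covers of partite hypergraphs [10, 2]. That method gives the color classes random thresholds with sum at most 1 and keeps the vertices lying below the threshold of their class. Threshold rounding is also used in [4].

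To deal with larger cliques, we first select one color class with probabilities that depend on $y$. This class will meet every $(k+1)$-clique among the vertices with small $y_v$. It will also contain each vertex with larger $y_v$ with a useful probability.

**Proposition 2.1.** *Suppose $0<a\le\sigma$ and $(k+2)a-2\sigma\le1$. Then the vector $g$ defined by*

$$g_v=\min\Big\{\frac1{k+1},\ \max\{0,\ a-\sigma y_v\}\Big\}$$

*belongs to $\mathcal B_G$.*

**Proof.** By (i) it suffices to show $g(K)\le1$ for a clique $K$ on which $g$ is positive. Let $m=|K|$. If $m\le k+1$ the inequality is immediate. If $m\ge k+2$, then (1) gives

$$g(K)\le ma-\sigma(m-k)=(k+2)a-2\sigma-(m-k-2)(\sigma-a)\le1 .$$

**Proposition 2.2.** *Suppose $0<c\le\theta$ and $\theta+kc/2\le1$. Let $g\in\mathcal B_G$ satisfy $g_v=1/(k+1)$ whenever $y_v<c$. Then there is a random set $U\in\mathcal I_k$ with*

$$\Pr(v\in U)=\begin{cases}1-\dfrac{k}{k+1}\cdot\dfrac{y_v}{c}&\text{if }y_v<c,\\[2mm] g_v&\text{if }c\le y_v<\theta,\\[1mm] 0&\text{if }y_v\ge\theta.\end{cases}\tag{2}$$

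*For rational data, a member of $\mathcal I_k$ of weight at least $\mathbf E\,w(U)$ can be found in polynomial time.*

**Proof.** Write $g$ as a convex combination of packings with positive coefficients. Draw a packing $P$ from this combination, so that $\Pr(v\in P)=g_v$.

Let $L=\{v:y_v<c\}$. For any $(k+1)$-clique $K\subseteq L$ we have $|P\cap K|\le1$ and $\mathbf E|P\cap K|=g(K)=1$. Hence every packing in the combination meets $K$. It follows that $L\setminus P$ contains no $(k+1)$-clique. Since $G$ is perfect, $L\setminus P$ can be partitioned into packings $C_1,\dots,C_k$.

Independently of $P$, we choose thresholds $t_1,\dots,t_k$, each uniform on $[0,c]$, with sum at most $kc/2$. To construct them, let $\omega$ be uniform on $(0,1)$. If $k$ is even, use $k/2$ copies of the pair $(c\omega,\ c(1-\omega))$. If $k$ is odd, use $(k-3)/2$ such pairs together with the triple

$$c\,(\omega,\ \omega+\tfrac12,\ 1-2\omega)\ \ \text{ if }\omega<\tfrac12,\qquad c\,(\omega,\ \omega-\tfrac12,\ 2-2\omega)\ \ \text{ otherwise}.$$

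Now define

$$U=\{v\in P:y_v<\theta\}\ \cup\ \bigcup_{i=1}^k\{v\in C_i:y_v<t_i\}.$$

A $(k+1)$-clique $K\subseteq U$ would have exactly one vertex in each of $P,C_1,\dots,C_k$. Then $y(K)<\theta+\sum t_i\le1$, contrary to (1). Thus $U\in\mathcal I_k$.

A vertex $v\in L$ is kept if it lies in $P$, and otherwise it is kept with probability $1-y_v/c$. This gives the first line of (2). A vertex outside $L$ is kept precisely when $v\in P$ and $y_v<\theta$, which gives the other two lines.

Finally, by (ii) we need at most $n+1$ packings $P$, with one partition for each. As $\omega$ varies, the membership of each vertex changes a bounded number of times. We may therefore list all outcomes and select the heaviest.

**Theorem 2.3.** *Let $G$ be perfect, let $k\ge2$, and put*

$$\rho=\frac{k+1}{2}+\frac1{2(k+1)}.$$

*For every $x\in\mathcal L_k$ there is a random $U\in\mathcal I_k$ such that $\Pr(v\notin U)\le\rho(1-x_v)$ for all $v$. A solution of* (DP) *of value at most $\rho$ times the optimum of* (DLP) *can be found in polynomial time.*

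**Proof.** Since $2\rho\ge k+1$, Proposition 2.1 applies with $a=1$ and $\sigma=\rho$. Set

$$c=\frac{k}{(k+1)\rho},\qquad\theta=\frac1\rho .$$

Then $g_v=1/(k+1)$ for $y_v<c$, and $g_v=1-\rho y_v$ for $c\le y_v<\theta$. Moreover,

$$\theta+\frac{kc}2=\frac1\rho\Big(1+\frac{k^2}{2(k+1)}\Big)=1 .$$

So Proposition 2.2 applies, and (2) reduces to $\Pr(v\in U)=\max\{0,1-\rho y_v\}$. For the algorithm, take $x$ optimal in (DLP).

## 3. Bipartite subgraphs

For $k=2$, Theorem 2.3 gives the factor $5/3$. We improve it by choosing $c$, $\theta$ and $g$ together at random.

**Theorem 3.1.** *Let $G$ be perfect. For every $x\in\mathcal L_2$ there is a random set $U$ inducing a bipartite subgraph such that*

$$\Pr(v\notin U)\le\tfrac{11}7(1-x_v)\qquad\text{for all }v\in V.$$

*An odd cycle transversal of weight at most $11/7$ times the optimum of* (DLP) *can be found in polynomial time.*

**Proof.** Put $\rho=11/7$ and $b=3/22$, so that $1-\rho/2=\rho b=3/14$. For each $s\in[0,b]$ we apply Proposition 2.2 with

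$$c=\tfrac12-s,\qquad\theta=\tfrac12+s .$$

For $s>0$, take $g$ from Proposition 2.1 with $\sigma=1/(12s)$ and $a=\frac14+\frac\sigma2$. Its hypotheses hold because $4a-2\sigma=1$ and $\sigma\ge11/18>1/2$. Also $a-\sigma c=1/3$, so $g_v=1/3$ whenever $y_v<c$.

For $s=0$, put $g_v=1/3$ if $y_v<1/2$ and $g_v=0$ otherwise. By (1) the support of $g$ contains no 4-clique, so $g\in\mathcal B_G$.

The resulting random set contains $v$ with probability $p_s(y_v)$, where

$$p_s(z)=\begin{cases}\ell_s(z)&\text{if }z<\frac12-s,\\[1mm] \dfrac14+\dfrac{\frac12-z}{12s}&\text{if }\frac12-s\le z<\frac12+s,\\[2mm] 0&\text{if }z\ge\frac12+s,\end{cases}\qquad\quad \ell_s(z)=1-\frac{4z}{3(1-2s)} .$$

Choose $s$ with density $6\rho\sqrt{s/b}$ on $(0,b]$. This has total mass $4\rho b=6/7$, and we put the remaining mass $1/7$ at $s=0$. We must show that

$$\mathbf E\,p_s(z)\ge1-\rho z\qquad(0\le z\le1). \tag{3}$$

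For $z\ge\frac12+b$ the right side is nonpositive. Three ranges remain.

*Case 1: $z=\frac12+u$, where $0\le u<b$.* Only values $s>u$ contribute, and

$$\begin{aligned}\mathbf E\,p_s(z)&=\frac{6\rho}{\sqrt b}\int_u^b\Big(\frac14-\frac u{12s}\Big)\sqrt s\,ds\\ &=\frac\rho{\sqrt b}\Big(b^{3/2}-u^{3/2}-u(\sqrt b-\sqrt u)\Big)=\rho(b-u)=1-\rho z .\end{aligned}$$

*Case 2: $z=\frac12-u$, where $0<u\le\frac1{18}$.* If $u\le s\le b$, then $p_s(z)\ge\frac14+\frac u{12b}$. The same bound holds for $0<s<u$, since then $p_s(z)\ge\frac13$ and $u\le b$. Also $p_0(z)=\frac13+\frac{4u}3$. Hence

$$\mathbf E\,p_s(z)\ge\frac67\Big(\frac14+\frac{11u}{18}\Big)+\frac17\Big(\frac13+\frac{4u}3\Big)=\frac3{14}+\frac1{21}+\frac{5u}7 .$$

Because $u\le1/18$, this is at least $\frac3{14}+\frac{11u}7=1-\rho z$.

*Case 3: $z=\frac12-u$, where $\frac1{18}<u\le\frac12$.* We first show that $p_s(z)\ge\ell_s(z)$ for all $s$. For $s<u$ the two are equal. For $s\ge u$, both functions equal $1/3$ at $\frac12-s$. Between that point and $z$ they decrease at the respective rates $1/(12s)$ and $4/(3(1-2s))$. Since $s>1/18$, the first rate is below $3/2$ and the second is above $3/2$. This proves the inequality.

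It now suffices to show $\mathbf E\,(1-2s)^{-1}\le\frac34\rho=\frac{33}{28}$. The first two moments of $s$ are

$$\mathbf E\,s=\frac67\cdot\frac35\,b=\frac{27}{385},\qquad \mathbf E\,s^2=\frac67\cdot\frac37\,b^2=\frac{81}{11858}.$$

As $1-2s\ge8/11$, we have

$$\frac1{1-2s}=1+2s+\frac{4s^2}{1-2s}\le1+2s+\frac{11}2s^2 .$$

Therefore

$$\mathbf E\,\frac1{1-2s}\le1+\frac{54}{385}+\frac{81}{2156}=1+\frac{1917}{10780}<1+\frac{1925}{10780}=\frac{33}{28}.$$

This completes the proof of (3).

For the algorithm, take $x$ optimal in (DLP). By (3), some $s\in[0,b]$ satisfies

$$\sum_v w_v\,(1-p_s(y_v))\le\rho\,wy. \tag{4}$$

The numbers $|y_v-\frac12|$ divide $[0,b]$ into at most $n+1$ intervals, whose endpoints we test directly. Inside each interval, multiplying (4) by $s(1-2s)$ gives an inequality of degree at most two in $s$, with rational coefficients. Its solution set has no irrational isolated point. So if it has a solution in the interval, it has a rational one, which can be found in polynomial time. We apply the last assertion of Proposition 2.2 with this value of $s$.

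## 4. The colorable subgraph problem

We begin with the standard rounding for coverage problems.

**Proposition 4.1.** *For $x\in\mathcal L_k$ there is a random $U\in\mathcal I_k$ with*

$$\Pr(v\in U)=1-(1-x_v/k)^k\ge1-e^{-x_v}.$$

*For rational $x$, a member of $\mathcal I_k$ of weight at least $\mathbf E\,w(U)$ can be found in polynomial time.*

**Proof.** Write $x/k\in\mathcal B_G$ as a convex combination of at most $n+1$ packings, and let $U$ be the union of $k$ independent draws. For the algorithm we may assume $k\le n$. Fix the draws one at a time so as to maximize the conditional expected weight.

This rounding loses little where $x_v$ is small and most where $x_v$ is near 1. In a perfect graph, the vertices with large $x_v$ can be colored with few colors, which lets us make up part of the loss.

**Theorem 4.2.** *For every perfect graph and every $k\ge2$,*

$$\tfrac{13}{20}\,\mathcal L_k\subseteq\mathcal B_k .$$

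*A solution of* (CP) *of value at least $13/20$ times the optimum of* (CLP) *can be found in polynomial time, with $k$ part of the input.*

**Proof.** Let $x\in\mathcal L_k$. For $\frac12\le\theta\le1$, every clique in $\{v:x_v\ge\theta\}$ has at most $q=\lfloor k/\theta\rfloor$ vertices, and $q\ge k$. Color this set with $q$ colors and let $U_\theta$ be the union of $k$ classes chosen uniformly. Then $U_\theta\in\mathcal I_k$, and

$$\Pr(v\in U_\theta)=k/q\ge\theta\qquad\text{if }x_v\ge\theta .$$

Define

$$\lambda=\frac1{2(1-e^{-1/2})},\qquad f(\theta)=\frac{1-\lambda e^{-\theta}}\theta,\qquad M=\lambda+\int_{1/2}^1f(\theta)\,d\theta .$$

We have $\lambda<1.271$, so $f$ is positive on $[\frac12,1]$. With probability $\lambda/M$, let $U$ be the set of Proposition 4.1. Otherwise let $U=U_\theta$, where $\theta$ receives the remaining probability with density $f/M$.

If $x_v\le1/2$, concavity and the choice of $\lambda$ give

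$$M\Pr(v\in U)\ge\lambda(1-e^{-x_v})\ge x_v .$$

If $x_v>1/2$, then

$$M\Pr(v\in U)\ge\lambda(1-e^{-x_v})+\int_{1/2}^{x_v}(1-\lambda e^{-\theta})\,d\theta=x_v .$$

Since $\mathcal I_k$ is closed under taking subsets, it follows that $x/M\in\mathcal B_k$.

To estimate $M$, write $M=\lambda(1-J)+\ln2$ with $J=\int_{1/2}^1e^{-\theta}\theta^{-1}d\theta$. The integrand is convex, so the midpoint rule gives a lower bound on $J$. With four intervals it gives $J>0.338$. Thus

$$M<1.271\cdot0.662+0.694<1.536<20/13 .$$

For the algorithm, take $x$ optimal in (CLP) and compute the set of Proposition 4.1. Also, for each distinct set $\{v:x_v\ge\theta\}$, compute an optimal coloring and keep its $k$ heaviest classes. The best of these candidates has weight at least $\mathbf E\,w(U)$.

The ratio $13/20$ exceeds $1-(1-1/k)^k$ for all $k\ge11$. For $k=2$ we use Theorem 3.1 in place of the sets $U_\theta$.

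**Theorem 4.3.** *For every perfect graph, $\frac{40}{51}\mathcal L_2\subseteq\mathcal B_2$. A bipartite induced subgraph of weight at least $40/51$ times the optimum of* (CLP) *can be found in polynomial time.*

**Proof.** Use the set of Proposition 4.1 with probability $44/51$ and that of Theorem 3.1 with probability $7/51$. Then

$$51\Pr(v\in U)-40x_v\ \ge\ x_v(4-11x_v)+\max\{0,\,11x_v-4\}.$$

The right side is nonnegative for $x_v\le4/11$. For $x_v>4/11$ it equals $(11x_v-4)(1-x_v)\ge0$. The algorithm runs both deterministic procedures on an optimal solution of (CLP) and returns the heavier set.

The constant $40/51=0.784\ldots$ cannot be raised above $4/5$, as shown in

**Example 4.4.** Let $m\ge1$, $q=2m+1$ and $T=\{1,\dots,q\}$. Let $R$ consist of the pairs $(I,j)$ with $I\subseteq T$, $|I|=m$ and $j\in\{1,2\}$. Define $G$ on $T\cup R$ by three rules: $T$ is a clique; $(I,1)$ is adjacent to $(I',2)$ when $I\cap I'=\emptyset$; and $i\in T$ is adjacent to $(I,j)$ when $i\notin I$.

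The subgraph on $R$ is bipartite, and each set $P_i=\{i\}\cup\{(I,j):i\in I\}$ is a packing. So the complement of $G$ is obtained from the complement of a bipartite graph by adding vertices whose neighborhoods are cliques. By (iii), $G$ is perfect.

Give each vertex of $T$ weight $1/2$, and spread total weight 4 uniformly over $R$. The point $x=\frac2q\sum_i x^{P_i}$ belongs to $\mathcal L_2$ and has $wx=5-4/q$.

Now let $U\in\mathcal I_2$. If $U\cap T=\emptyset$, then $w(U)\le4$. Suppose instead that $i\in U\cap T$. More than half of $R$ is adjacent to $i$. These neighbors are perfectly matched by the edges joining $(I,1)$ to $(T\setminus(I\cup\{i\}),2)$. Each such edge forms a triangle with $i$, so $U$ omits at least a quarter of $R$. Since $|U\cap T|\le2$, we again have $w(U)\le3+1=4$. The ratio of the optimum of (CP) to that of (CLP) is therefore at most $4/(5-4/q)$, which tends to $4/5$.

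## 5. Lower bounds for the deletion problem

A *cover* of a hypergraph $H$ is a vertex set meeting every edge. For given vertex weights, let $\tau(H)$ be the least weight of a cover.

Call a partition $W_1,\dots,W_k$ of the vertices of $H$ *admissible* if there are bipartite graphs $F_i$ on $W_i$ with the following two properties. Every edge of each $F_i$ is an edge of $H$. Every other edge of $H$ is nonempty and meets each $W_i$ at most once.

**Proposition 5.1.** *From a weighted hypergraph $H$, an admissible partition and the graphs $F_i$, one can construct in polynomial time a weighted perfect graph $G$ for which the optimum of* (DP) *is $\tau(H)$.*

**Proof.** Start with the complete join of $F_1,\dots,F_k$. Every edge $e$ of $H$ is a clique of this graph and has at most $k$ vertices. For each $e$, add $k+1-|e|$ new vertices that form a clique $K_e$ together with $e$ and have no other neighbors. Give the new vertices the largest weight occurring in $H$. The resulting graph $G$ is perfect by (iii).

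A $(k+1)$-clique containing a new vertex is one of the cliques $K_e$. Any other $(k+1)$-clique has two vertices in some $W_i$, and these form an edge of $F_i$. In both cases the clique contains an edge of $H$. Hence deleting a cover of $H$ leaves a member of $\mathcal I_k$.

Conversely, a feasible deletion set meets every $K_e$. Replacing each of its new vertices by a vertex of the corresponding edge gives a cover of $H$ of no greater weight.

**Corollary 5.2.** *For each $k\ge2$, the supremum over weighted perfect graphs of the ratio between the optima of* (DP) *and* (DLP) *is at least $\max\{k/2,\ 2-1/k\}$.*

**Proof.** First let $H$ be the complete graph on $2k$ vertices, with unit weights, partitioned into $k$ pairs. Put $x=1/2$ on the vertices of $H$ and $x=1$ on the new vertices. Then $x\in\mathcal L_k$ and $w(1-x)=k$, whereas $\tau(H)=2k-1$.

Next let $H$ be $k$-uniform and $k$-partite, and take each $F_i$ edgeless. The only cliques of $G$ with more than $k$ vertices are then the $K_e$. Thus an optimal fractional cover of $H$, extended by zeros, is a vector $y$ with $1-y\in\mathcal L_k$. Aharoni, Holzman and Krivelevich [2] showed that the ratio of the cover number to the fractional cover number of such hypergraphs can be arbitrarily close to $k/2$.

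For computational hardness we use two published results. Both assume the Unique Games Conjecture and hold for every fixed $\varepsilon>0$.

(a) It is NP-hard to distinguish $N$-vertex graphs having a packing of size at least $(\frac12-\varepsilon)N$ from those in which every packing has size at most $\varepsilon N$ (Khot and Regev [8]).

(b) For fixed $k\ge3$, it is NP-hard to approximate the minimum cover of a $k$-uniform $k$-partite hypergraph within $k/2-\varepsilon$, even when the partition is given (Guruswami, Sachdeva and Saket [7]).

**Theorem 5.3.** *Assume the Unique Games Conjecture. For fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate* (DP) *in perfect graphs within the factor*

$$\max\{k/2,\ 2-1/k\}-\varepsilon .$$

*In particular, odd cycle transversal in perfect graphs is then NP-hard to approximate within $3/2-\varepsilon$.*

**Proof.** For $k\ge3$, the bound $k/2$ follows from (b) and Proposition 5.1. For $k=2$ it is weaker than the other bound.

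For the bound $2-1/k$ we use the familiar product with a complete graph. Let $D$ be an $N$-vertex instance of (a), with parameter $\eta$. Let $H$ have vertex set $V(D)\times\{1,\dots,2k\}$ and unit weights, with $(u,i)$ adjacent to $(v,j)$ when $uv\in E(D)$ and $i\ne j$. The sets $W_i=V(D)\times\{2i-1,2i\}$ induce bipartite graphs, so they form an admissible partition.

If $D$ has a packing of size at least $(\frac12-\eta)N$, then all copies of its vertices form a packing of $H$. Hence

$$\tau(H)\le k(1+2\eta)N .$$

Suppose instead that all packings of $D$ have size at most $\eta N$, and let $P$ be a packing of $H$. If two adjacent vertices of $D$ each had at least two copies in $P$, some pair of these copies would be adjacent in $H$. So the vertices with at least two copies in $P$ form a packing of $D$. It follows that $|P|\le N+(2k-1)\eta N$, and therefore

$$\tau(H)\ge(2k-1)(1-\eta)N .$$

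The ratio of the two bounds tends to $2-1/k$ as $\eta\to0$, and Proposition 5.1 completes the proof.

Thus, for odd cycle transversal in perfect graphs, the worst ratio between the integer optimum and the clique bound lies between $3/2$ and $11/7$. If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, the polynomial-time approximation threshold lies in the same interval. Whether either number equals $3/2$ is left open.

[^1]: Here $x^U$ is the incidence vector of $U$, and $x(K)=\sum_{v\in K}x_v$.
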